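# The Price of Trajectory Parity in Unknown Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that acts repeatedly on one individual has *trajectory parity* if its whole action sequence is independent of that individual's protected characteristic. We study this constraint in episodic tabular Markov decision processes with unknown transitions, oblivious adversarial losses and bandit feedback. Let there be $M$ groups, $S$ states, $K$ actions, horizon $H$ and $T$ episodes, and put $D=MHS^2K$. We give an algorithm with regret $\tilde O(H\sqrt{DT}+H^3D\ln(1/\delta))$ whose entire record of actions is within total variation $\delta$ of a process with exact parity on every episode. It handles any non-empty closed convex constraint on the groups' action laws, with no strict feasibility assumption.

For trajectory parity, we prove that the leading term is optimal up to logarithms when $S>K$, $H$ is at least a large multiple of $\ln S$, $T$ is large and $\delta\le 1/T$. With full information we attain $\delta=0$ and $\sqrt T$ regret, with a larger polynomial factor. Per-step parity needs one polynomial-size convex program per episode. For trajectory parity, no polynomial-time algorithm achieves our guarantee unless NP = RP.

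## 1 Introduction

Statistical parity [3] asks that a decision be independent of a protected characteristic. Pasteris, Hicks and Mavroudis [12] showed that it is free in adversarial contextual bandits: given the context distribution, their algorithm SPEW has exact parity on every trial and the regret of EXP4. Often, though, an individual receives several decisions, each of which changes their state. The corresponding requirement is that the law of the sequence $(a_1,\dots,a_H)$ be the same in every group.

Two examples show why the sequence matters. A lender may approve equal fractions of two groups each year, whilst always rejecting the same members of one group and rotating rejections through the other. In the cyber defence example of [12], an attacker watches a defender over time. Correlations between its moves can reveal a sensitive attribute even when no single move does. In both cases the dynamics are unknown.

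We study episodic reinforcement learning in which an oblivious adversary chooses the groups and losses, and each group has its own unknown tabular dynamics. Our algorithm, MIME (Model Imitation by Multiset Exchange), chooses a model and then acts in the real environment so that its actions have the law they would have in that model. It therefore satisfies a constraint on actions by satisfying it in a model that it knows. Our results are as follows.

- For every non-empty closed convex constraint on action laws, MIME has leading regret term $\tilde O(H^{3/2}S\sqrt{MKT})$. The error $\delta$, measured over the whole run, enters only through an additive $\ln(1/\delta)$ term (Theorem 4.1).
- For trajectory parity this rate is optimal, under the conditions stated in the abstract (Theorem 5.1). The unconstrained rate is $\tilde O(H^{3/2}\sqrt{MSKT})$ [10], so trajectory parity costs a factor $\sqrt S$.
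- With full information the error can be exactly zero, still with $\sqrt T$ regret (Theorem 6.1).

The guarantee concerns the law of the record of groups and actions, which is what an auditor sees. It averages over the learner's private observations and is not conditional on them. We know of no earlier regret bound for trajectory parity.

Standard methods do not give these results. The repair step of SPEW needs each group's action distribution, which here has $K^H$ unknown entries. Planning in an estimated model leaves an error of order $t^{-1/2}$ on episode $t$. Safe reinforcement learning removes that error by tightening the constraint around a strictly feasible policy [11], but parity consists of equalities and has no such policy.

Appendix A reviews the literature and credits the techniques that we borrow.

## 2 Notation

We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\mathbb 1[\cdot]$ for an indicator. $\Delta_{\mathcal B}$ is the set of distributions on a finite set $\mathcal B$. For $p,p'\in\Delta_{\mathcal B}$ let
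$$d(p,p')^2:=\sum_{s}\left(\sqrt{p(s)}-\sqrt{p'(s)}\right)^2 .$$
Total variation distance satisfies $\mathrm{TV}\le d$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\ln(DT)$.

## 3 Problem Description

We have sets $\mathcal C$, $\mathcal S$ and $\mathcal A$ of groups, states and actions, of sizes $M,S,K\ge2$. There are $T\ge2$ *trials* (episodes) of $H$ steps each.

A *cell* is a tuple $(c,h,s,a)\in\mathcal C\times[H]\times\mathcal S\times\mathcal A$. A *row* is either a group or a cell with $h<H$. Let $\mathcal R$ be the set of rows, so that $S|\mathcal R|\le D:=MHS^2K$. A *model* $P$ assigns $P_x\in\Delta_{\mathcal S}$ to each row $x$. Row $c$ gives the law of the first state in group $c$, and row $(c,h,s,a)$ gives the law of the state at step $h+1$.

In advance, the adversary fixes a model $P$, groups $c_1,\dots,c_T$ and functions $\ell_1,\dots,\ell_T$ from cells to $[0,1]$. On trial $t$ we are told $c_t$, and then for each $h\in[H]$:

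1. We observe a state drawn from the current row of $P$.
2. We choose an action.
3. We observe and incur the value of $\ell_t$ at the resulting cell.

Let $A_t\in\mathcal A^H$ be the actions of trial $t$.

A *policy* $\pi$ maps each history $(c,s_1,a_1,\dots,s_h)$ to a distribution on actions. For a model $Q$, let $\alpha^{Q,\pi}_c\in\Delta_{\mathcal A^H}$ be the law of the action sequence in group $c$. Let $q^{Q,\pi}(c,h,s,a)$ be the probability that $(s_h,a_h)=(s,a)$ in group $c$.

A *constraint* is a known, non-empty, closed and convex set $\mathcal F\subseteq(\Delta_{\mathcal A^H})^{\mathcal C}$. *Trajectory parity* is the constraint that all $M$ coordinates are equal. Define
$$\Pi(Q):=\{\pi\mid\alpha^{Q,\pi}\in\mathcal F\}.$$
This set is non-empty for every $Q$, since a policy can ignore the states.

Let $\bar\ell_t$ equal $\ell_t$ on the cells of group $c_t$ and zero elsewhere. The *regret* is our expected total loss minus $\min_{\pi\in\Pi(P)}\sum_t\langle q^{P,\pi},\bar\ell_t\rangle$.

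**Definition 3.1.** An algorithm is *$\delta$-compliant* if, for every $P$ and $\ell_1,\dots,\ell_T$, there are maps $f_t(c_{<t},A_{<t})\in\mathcal F$ such that, for every group sequence, the law of $(A_1,\dots,A_T)$ is within total variation $\delta$ of
$$\prod_{t\in[T]} f_t(c_{<t},A_{<t})_{c_t}(A_t).$$

For trajectory parity, this reference process draws $A_t$ from a law that is fixed before $c_t$ is known. A single $\delta$ covers all $T$ trials. As in [12], later trials may depend on $c_t$ through learning.

## 4 The Algorithm

### 4.1 The coupling step

MIME converts real states into *virtual* states. A trial starts *live*, with weight $\rho=1$. The subroutine $\text{STEP}(b,p)$ takes $b,p\in\Delta_{\mathcal S}$ and, if the trial is live, a real state $z$. It acts as follows.

1. If the trial is live, accept $z$ with probability $\min\{1,\,p(z)/(\rho b(z))\}$. On acceptance, output $s=z$.
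2. If $z$ is rejected, or the trial is already *dead*, mark it dead and output $s$ with probability proportional to $(p(s)-\rho b(s))_+$.
3. Set $\rho\leftarrow\min\{1,\,\rho b(s)/p(s)\}$.

We always have $b(z)>0$. Inductively, $\rho>0$ on live trials and $\rho<1$ on dead ones, so these operations are well defined.

### 4.2 Parameters and state

Given $\delta\in(0,1]$, let
$$L:=\ln(2DT^2),\quad \Lambda:=L+\ln\tfrac1\delta,\quad \theta:=144H^2\Lambda,\quad \nu:=\tfrac1{SKT},\quad \eta:=\sqrt{\tfrac{ML}{SKT}}.$$

Each row $x$ has a *list* of $n_x$ states, with empirical distribution $\hat P_x$. It also has a multiset $B_x$ of $n_x$ or $n_x+1$ states, called its *bag*, with empirical distribution $b_x$. Both start empty.

A pair $(x,s)$ is *trusted* if $s$ occurs at least $\theta$ times in the list of $x$. Let $\kappa_x:=\min\{1,4S\theta/n_x\}$, with $\kappa_x=1$ if $n_x=0$.

On trial $t$, let $\mathcal P_t$ be the set of models $Q$ with
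$$\left|\sqrt{Q_x(s)}-\sqrt{\hat P_x(s)}\right|\le\sqrt{L/n_x}$$
for all $s$ and all $x$ with $n_x>0$. Define the non-empty compact convex set
$$\mathcal U_t:=\operatorname{conv}\{q^{Q,\pi}\mid Q\in\mathcal P_t,\ \pi\in\Pi(Q)\}.$$
MIME keeps a vector $w_t$ indexed by cells, with $w_1=0$, and uses the Bregman divergence
$$\Psi(u,w):=\sum_y\left((u(y)+\nu)\ln\frac{u(y)+\nu}{w(y)+\nu}-u(y)+w(y)\right).$$

### 4.3 Pseudocode

On trial $t$, MIME runs the following.

```
q_t ← argmin of Ψ(q, w_t) over q in U_t
Draw (Q, π), with Q in P_t and π in Π(Q), from a finite
    mixture whose mean occupancy is q_t
Receive c_t;  ρ ← 1;  the trial is open and live
for h = 1, ..., H do
    Observe the real state z
    x ← the current row of the virtual history
    if open then, with probability κ_x:
        close the trial as "cut"
        if live then e_x ← z
    if still open then
        if live then remove a uniform element e_x from B_x and insert z
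        s_h ← STEP(b_x, Q_x)
        if (x, s_h) is not trusted then close the trial as "spoilt"
    else
        draw s_h from Q_x
    Play a_h drawn from π(c_t, s_1, a_1, ..., s_h)
A trial that is still open is "complete"
if live and not spoilt then certify with probability min{1, 1/(2ρ)}
if certified then, for each spare e_x set above:
    add e_x to B_x if |B_x| = n_x, and to the list of x otherwise
```

Liveness and $\rho$ are frozen once the trial closes. MIME then sets
$$\hat\ell_t(y):=\frac{2\ell_t(y)\,\mathbb 1[\text{the trial is complete, certified and visits }y]}{q_t(y)+\nu},$$
$$w_{t+1}(y):=(q_t(y)+\nu)e^{-\eta\hat\ell_t(y)}-\nu .$$
A complete live trial has identical real and virtual trajectories, so the required losses have been observed.

### 4.4 Description

We do not know the law of a real state. Once it has been swapped into a bag of independent samples, however, it is a uniform element of that bag. Conditional on the bags, the environment is therefore the known model $b$, and STEP converts it exactly into $Q$.

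The weight $\rho$ lets errors at different steps cancel. The chance of dying then scales as $\sqrt H$ times the one-step error, which is needed for the optimal dependence on $H$.

Learning threatens this argument. Feedback is available only on live trials, and liveness depends on the bags. A learner that reacted to liveness would bias all later conversions. Certification prevents this: a trial is live with probability $\rho$, so it is certified with probability exactly $1/2$ whenever $\rho\ge1/2$. On trusted pairs that inequality fails with only exponentially small probability. Cuts supply data to rows that are not yet trusted.

### 4.5 Performance

**Theorem 4.1.** *For every constraint $\mathcal F$ and every $\delta\in(0,1]$, MIME is $\delta$-compliant and has regret*
$$O\!\left(HL\sqrt{DT}+H^3DL\left(L+\ln\tfrac1\delta\right)\right).$$

The proof is in Appendix B. When $T\ge H^4D$, we can take $\delta=\exp(-\sqrt{T/D}/H^2)$ and still have regret $\tilde O(H\sqrt{DT})$.

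## 5 Examples

The results of this section are proved in Appendix D.

### 5.1 Trajectory parity

**Theorem 5.1.** *There is an absolute constant $C_0$ such that the following holds. Suppose that*
$$S>K,\qquad H\ge C_0\ln S,\qquad T\ge C_0D\ln T,\qquad \delta\le\frac{\sqrt{D/T}}{C_0\ln T}.$$
*Then every algorithm that is $\delta$-compliant with trajectory parity has regret at least $H\sqrt{DT}/(C_0\ln T)$ on some instance. This holds even for a fixed, known loss function.*

Under these conditions, and when $T\ge H^4D$, the minimax regret is therefore
$$\tilde\Theta\!\left(H^{3/2}S\sqrt{MKT}\right)$$
for every permitted $\delta\ge\exp(-\sqrt{T/D}/H^2)$. An exponentially small error costs no more than an error of about $T^{-1/2}$.

**Theorem 5.2.** *Fix $\zeta>0$ and $S=K=2$. Unless NP = RP, no polynomial-time algorithm is $0.01$-compliant with trajectory parity and has regret $\mathrm{poly}(M,H)\,T^{1-\zeta}$. This holds even for known deterministic dynamics.*

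### 5.2 Stepwise parity

*Stepwise parity* [2] requires only that each single action $a_h$ have the same law in all groups.

**Theorem 5.3.** *For stepwise parity, MIME attains the guarantee of Theorem 4.1 by solving, on each trial, one convex program with $O(D)$ variables and $O(D)$ linear constraints.*

### 5.3 Other constraints

Theorem 4.1 also covers differential privacy of the group, meaning $\alpha_c\le e^{\epsilon}\alpha_{c'}$ for all $c,c'$, and feasible budgets on expected action costs. If $\mathcal F$ prescribes one law for all groups, the whole record is within $\delta$ of independent draws from that law, whatever the environment.

## 6 Exact Parity with Full Information

**Theorem 6.1.** *Suppose that $\bar\ell_t$ is revealed after each trial. For every constraint $\mathcal F$ there is a $0$-compliant algorithm with regret $O(H^2DL\sqrt T)$.*

The proof is in Appendix E. We leave open whether $\delta=0$ is attainable at the rate of Theorem 4.1.

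## A Literature Review

Our starting point [12] treats one decision per trial. It allows structured expert classes, which we do not. For an unknown context distribution, it obtains $\epsilon$-approximate parity at an additive cost proportional to $1/\epsilon^2$.

The closest work in reinforcement learning is [2]. In a model with hidden labels, it obtains stepwise violation and regret of order $t^{-1/3}$ on episode $t$. The works [18, 14] constrain differences in expected return, up to a positive tolerance. For general constrained MDPs, optimism gives $\sqrt T$ cumulative violation [4], and zero violation is obtained from a strictly feasible policy [11]. See [19] for hard constraints with adversarial losses. Those works allow constraints on states, whereas ours concern actions.

For unconstrained adversarial MDPs with bandit feedback, the dependence on $S$ was recently reduced to $\sqrt S$ [9, 10]. The rate quoted in Section 1 is the leading term of [10], written with $S$ states per step and summed over groups.

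We borrow four ideas.

- Mirror descent over optimistic occupancy measures is from [13, 8].
- Exactness through exchangeability underlies conformal prediction [17], replica-surrogate matching [5] and rank-based fair regression [1].
- The recursion and residual in STEP are those of block verification [16], with the two distributions exchanged.
- Thinning feedback to a controlled rate appears in [15].

## B Algorithm and Analysis

The lemmas of this section are proved in Appendix C.

### B.1 Imitating a model

**Lemma B.1.** *Run a bounded number of STEPs, starting live with $\rho=1$. Suppose that each pair $(b,p)$, and the decision to stop, depend only on earlier outputs and independent randomness. Suppose also that each real input is a fresh draw from $b$. Then, given the outputs so far and that randomness, the trial is live with probability $\rho$ and the next output has law $p$. Moreover*
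$$\mathbb P[\text{dead at the end}]\le\sqrt{5\,\mathbb E\textstyle\sum_{\text{steps}} d(b,p)^2}.$$

A *fault* is a trial that is not spoilt and ends with $\rho<1/2$. The *ideal process* is MIME with one change. On a fault it certifies by a fair coin, draws any missing spares afresh from $P$, and is told the losses of the virtual trajectory. The two processes agree until the first fault. Lemmas B.2 to B.6 concern the ideal process.

The *outcome* of a trial consists of its virtual trajectory, when and how it closed, and whether it was certified. Let $\mathcal G_t$ consist of the pairs $(Q,\pi)$, the outcomes and the list entries of all trials before $t$.

**Lemma B.2.** *Condition on $\mathcal G_t$ and the pair $(Q,\pi)$ of trial $t$.*

1. *Both before and after the swaps, the bags are independent and $B_x$ consists of i.i.d. draws from $P_x$.*
2. *The outcome is independent of the swapped bags. Its law is that of running $\pi$ in $Q$, with independent cut coins, and certifying an unspoilt trial by a fair coin.*
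3. *Given the outcome and the swapped bags, the spares that are kept are independent with laws $P_x$.*

**Lemma B.3.** *A fault ever occurs with probability at most $2\delta/T$. With probability at least $1-1/T$, we have $P\in\mathcal P_t$ for all $t$.*

### B.2 The cost of imitation

Let $I_t(x)$ indicate that trial $t$ is open on arriving at virtual row $x$. Let $n_{t,x}$ be the value of $n_x$ at the start of trial $t$.

**Lemma B.4.** *On each trial, $\mathbb P[\text{spoilt}]\le\mathbb P[\text{cut}]$. For every $g\ge0$,*
$$\mathbb E\sum_{t,x}I_t(x)\,g(n_{t,x})\le8|\mathcal R|\sum_{n=0}^Tg(n).$$

**Lemma B.5.** *The expected number of trials that are incomplete or dead is at most $64D\theta L+20L\sqrt{DT}+1$.*

### B.3 Regret bound

Let $V_t$ be the loss of the virtual trajectory if trial $t$ is complete, and zero otherwise.

**Lemma B.6.** *For every $\pi\in\Pi(P)$,*
$$\mathbb E\sum_tV_t\le\sum_t\langle q^{P,\pi},\bar\ell_t\rangle+2H\sqrt{MSKTL}+3H.$$

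**Proof of Theorem 4.1.** In the ideal process, let $f_t(c_{<t},A_{<t})$ be the conditional expectation of $\alpha^{Q,\pi}$ on trial $t$ given $A_{<t}$. On null histories take any element of $\mathcal F$. The pair $(Q,\pi)$ is drawn before $c_t$ is seen, and $f_t\in\mathcal F$ by convexity. By Lemma B.2, the ideal record has exactly the law in Definition 3.1. By Lemma B.3, the real record is within $2\delta/T\le\delta$ of it.

The real loss equals $V_t$ on complete live trials, and is at most $H$ on the others. Lemmas B.5 and B.6 therefore give the stated bound for the ideal process. Passing to MIME adds at most $HT\cdot2\delta/T\le2H$. ∎

## C Proofs of Lemmas

### C.1 Lemma B.1

Suppose that the trial is live with conditional probability $\rho$. It stays live and outputs $s$ with probability $\min\{\rho b(s),p(s)\}$. The remaining probability is $\sum_s(p(s)-\rho b(s))_+$, and it is spread in proportion to these terms. So the output has law $p$. Given $s$, the trial is live with probability $\rho'=\min\{1,\rho b(s)/p(s)\}$. This proves the first claim by induction.

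Let $u=1-\sqrt\rho$ and $Y=1-\sqrt{b(s)/p(s)}$. Then
$$1-\sqrt{\rho'}=(u+(1-u)Y)_+,\qquad \mathbb EY=\tfrac12d(b,p)^2,\qquad \mathbb EY^2\le d(b,p)^2 .$$
Since $u(1-u)\le1/4$, we get $\mathbb E(1-\sqrt{\rho'})^2\le u^2+\frac54d(b,p)^2$. Sum this over the steps, and use
$$\mathbb P[\text{dead}]=\mathbb E(1-\rho)\le2\sqrt{\mathbb E(1-\sqrt\rho)^2}.$$

### C.2 Lemma B.2

Assume inductively that the bags have the stated law at the start of the trial. For each row define a triple $(B'_x,z_x,e_x)$.

- If a swap occurs at $x$, these are the new bag, the inserted state and the removed state.
- Otherwise $B'_x=B_x$, and $z_x$ is an auxiliary uniform element of it. The spare $e_x$ is the real state if the trial is cut at $x$ whilst live, and is an auxiliary draw from $P_x$ if not.

An empty bag has $\kappa_x=1$, so it needs no $z_x$.

On an open live trial the real and virtual histories agree, so the real state is a fresh draw from $P_x$. By exchangeability, the triple has the same law in every case: $B'_x$ is an i.i.d. sample, $z_x$ is a uniform element of it, and $e_x\sim P_x$ is independent of both.

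Each row belongs to a single step. Which case applies is decided by the triples of earlier steps and the algorithm's coins, before that step's bags or real state are used. By induction on the step, the triples are independent and have the law above. They are also independent of all coins other than those that select the removed elements.

Now condition on every $B'_x$ and $e_x$. The $z_x$ are independent with laws $b_x$, so Lemma B.1 applies. Each virtual state has conditional law $Q_x$. Nothing in the virtual trajectory after closing depends on liveness. Hence, given that trajectory and how it closed, the trial is live with probability $\rho$. An unspoilt trial is then certified with probability $\rho/(2\rho)=1/2$ if $\rho\ge1/2$, and by a fair coin otherwise.

The law of the outcome thus does not depend on the $B'_x$ and $e_x$, which proves all three claims. The outcome and $\mathcal G_t$ determine which spares go to bags and which to lists. So the new bags have the stated law given $\mathcal G_{t+1}$.

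### C.3 Lemma B.3

Let $\hat p$ be the mean of $n$ independent Bernoulli($p$) variables. The Chernoff-Hoeffding bound [7] gives probability at most $e^{-n\,\mathrm{KL}(u\|p)}$ to the tail beyond $u$. Also $\mathrm{KL}(u\|p)\ge(\sqrt u-\sqrt p)^2$. Hence
$$\mathbb P\left[|\sqrt{\hat p}-\sqrt p|>\sqrt{\xi/n}\right]\le2e^{-\xi}.\tag{1}$$

By Lemma B.2, each list is a prefix of an i.i.d. sequence. Take $\xi=L$ and a union bound over pairs $(x,s)$ and lengths $n\le T$. This gives the second claim.

Now take $\xi=\Lambda$, for the lists and for the swapped bags of every trial. Outside an event of probability $4DTe^{-\Lambda}=2\delta/T$, both $\sqrt{\hat P_x(s)}$ and $\sqrt{b_x(s)}$ are always within $r=\sqrt{\Lambda/n_x}$ of $\sqrt{P_x(s)}$. A trusted pair has $\sqrt{\hat P_x(s)}\ge12Hr$, so
$$\sqrt{\frac{b_x(s)}{Q_x(s)}}\ge\frac{\sqrt{\hat P_x(s)}-2r}{\sqrt{\hat P_x(s)}+r}\ge1-\frac1{4H}.$$
Every STEP of an unspoilt trial outputs a trusted pair. Thus $\rho\ge(1-\frac1{4H})^{2H}\ge\frac12$.

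### C.4 Lemma B.4

If $n_x>0$ and $(x,s)$ is not trusted, then
$$\sqrt{Q_x(s)}\le\sqrt{\theta/n_x}+\sqrt{L/n_x}\le2\sqrt{\theta/n_x}.$$
So an open step at $x$ spoils the trial with probability at most $\kappa_x$, and cuts it with probability exactly $\kappa_x$. From any open step onwards, spoiling is therefore no more likely than cutting, and has probability at most $1/2$.

Given $\mathcal G_t$ and $I_t(x)=1$, the trial is thus certified with probability at least $1/4$. Each such trial gives row $x$ a spare, and $n_x$ increases at every second spare. So each value of $n_x$ occurs on at most two such trials, and the bound follows.

### C.5 Lemma B.5

Apply Lemma B.4 with $g(n)=\min\{1,4S\theta/n\}$ and $g(0)=1$. Since $2+\ln T\le L$, the expected number of cuts is at most $32D\theta L$. The same bound holds for spoilt trials.

STEP is only called at rows with $n_x\ge1$. There we have
$$\mathbb E\,d(b_x,P_x)^2\le\sum_{s:P_x(s)>0}\frac{\operatorname{Var}b_x(s)}{P_x(s)}\le\frac S{n_x}.$$
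If $P\in\mathcal P_t$ then $d(P_x,Q_x)^2\le4SL/n_x$, so $\mathbb E\,d(b_x,Q_x)^2\le10SL/n_x$.

Let $g(n)=10SL/n$ and $g(0)=0$. The swapped bags are independent of the outcome, so Lemmas B.1 and B.3 give
$$\mathbb P[\text{trial }t\text{ is dead}]\le\frac1T+\sqrt{5\,\mathbb E\sum_xI_t(x)g(n_{t,x})}.$$
By Cauchy-Schwarz and Lemma B.4, the sum over $t$ is at most $1+\sqrt{400DTL^2}$.

### C.6 Lemma B.6

Let $q^*=q^{P,\pi}$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
$$\Psi(q^*,w_{t+1})-\Psi(q^*,q_t)\le\eta\langle q^*-q_t,\hat\ell_t\rangle+\frac{\eta^2}2\langle q_t+\nu,\hat\ell_t^2\rangle .$$
If $P\in\mathcal P_t$ then $q^*\in\mathcal U_t$. The Pythagorean inequality for Bregman projections then gives $\Psi(q^*,q_t)\le\Psi(q^*,w_t)$. Also $\Psi(q^*,0)\le MH\ln(1+1/\nu)\le MHL$. So, when $P\in\mathcal P_t$ for all $t$,
$$\sum_t\langle q_t-q^*,\hat\ell_t\rangle\le\frac{MHL}\eta+\frac\eta2\sum_t\langle q_t+\nu,\hat\ell_t^2\rangle.\tag{2}$$
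The left side never exceeds $2HT$, so the complementary event contributes at most $2H$ in expectation.

Let $p_t(y)$ be the probability, given $\mathcal G_t$, that the trial is complete and its virtual trajectory visits $y$. By Lemma B.2, $p_t\le q_t$ and $\mathbb E[\hat\ell_t\mid\mathcal G_t]=\bar\ell_tp_t/(q_t+\nu)$. Each group has $HSK$ cells. Hence, given $\mathcal G_t$,
$$\mathbb E\hat\ell_t\le\bar\ell_t,\qquad\mathbb E\langle q_t,\hat\ell_t\rangle\ge\mathbb EV_t-\nu HSK,\qquad\mathbb E\langle q_t+\nu,\hat\ell_t^2\rangle\le2HSK.$$
Substituting these into the expectation of (2) proves the lemma.

## D Details of Examples

### D.1 The lower bound (Theorem 5.1)

**Instances.** Let $n=2^k$ be the largest power of two with $2n+1\le S$, so that $S/4\le n\le S/2$. A *symbol* is a pair $u=(v,\beta)\in[n]\times\{\pm1\}$, encoded by $k+1$ bits. Two of the actions represent bits. There is an absorbing state $\bot$.

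A *spelling phase* lasts $k+1$ steps, during which the state is a symbol. The agent must play its bits in order, or else move to $\bot$.

A trial begins by spelling a uniform symbol $u_0$. It continues with $J=\lfloor H/(2k+4)\rfloor-1$ blocks, where $J=\Omega(H/\ln S)$. Block $j$ is a *choice step*, with action $a_j$, followed by the spelling of a new symbol $u_j=(v_j,\beta_j)$.

- In group $0$, the state at a choice step is a uniform element of $\mathcal A$. The agent must play it, or else move to $\bot$. The next symbol is uniform.
- In group $c\ne0$, the state at the choice step is $v_{j-1}$ and any action is allowed. The next symbol is $(v,\beta)$ with probability $(1+\varepsilon\beta\,\sigma_{c,j,v_{j-1},a_j,v})/(2n)$.

On each of the remaining steps, of which there are at least $H/2$, the loss is $1$ in $\bot$. All other losses are zero. A trial *fails* if it reaches $\bot$. Since $S>K$, there are enough states at every step.

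Draw the signs $\sigma$ independently and uniformly. Draw the $c_t$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on the other groups. For an absolute constant $C_1\ge1$ fixed below, let
$$m=\left\lceil\frac T{(M-1)nK}\right\rceil,\quad\lambda=\frac mn,\quad\omega=72,\quad\varepsilon=\frac1{2C_1\omega\sqrt{\lambda\ln T}},\quad\gamma=\varepsilon\sqrt J,\quad\tau=\frac\omega{\sqrt J}.$$
We have $4TH/D\le\lambda\le64TH/D$. Hence $\lambda\ge H\ln T$, $\omega\gamma\le1$ and $\gamma=\Omega(\sqrt{D/T}/\ln T)$.

**A comparator.** A *script* is a sequence $(u_0,a_1,u_1,\dots,a_J,u_J)$. Every action sequence decodes to a script, reading any non-bit in a spelling phase as $0$.

In group $0$ the comparator obeys. In the other groups it spells $u_0$ and chooses each $a_j$ uniformly. It then spells the output of STEP, with $b$ the true symbol law and $p$ uniform. After the last block it plays a fixed action. Conditioning on the history turns this rule into a policy.

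Its script is uniform in every group, so it has trajectory parity. As $d(b,p)^2\le\varepsilon^2$, Lemma B.1 bounds its failure probability by $\sqrt5\gamma$ outside group $0$. Overall it fails with probability at most $\sqrt5\gamma/2$.

**A test.** Fix $t$ and $c\neq0$. Write $\mathbb E_c$ and $\mathbb E_0$ for expectation given $c_t=c$ and $c_t=0$. Let $F_c$ and $F_0$ be the corresponding probabilities that the learner fails on trial $t$.

Call $(j,v,a)$ *light* if fewer than $m$ earlier trials of group $c$ decoded to a script with $(v_{j-1},a_j)=(v,a)$. Lightness depends only on the record. For a script $Z$ define the complex number
$$W(Z):=\prod_{j:\ (j,v_{j-1},a_j)\text{ light}}\frac{1+i\tau\beta_j\sigma_{c,j,v_{j-1},a_j,v_j}}{1+i\tau\varepsilon}.$$
We have $|W|\le(1+\tau^2)^{J/2}\le e^{\omega^2/2}$. For each $\sigma$, compliance puts the two laws of $(c_{<t},A_{\le t})$ within $2\delta$ of each other. Thus
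$$|\mathbb E_cW(A_t)-\mathbb E_0W(A_t)|\le4\delta e^{\omega^2/2}.\tag{3}$$

**The true script.** When $c_t=c$, let $Z$ consist of the real symbols and choices before $\bot$ is reached, and take the product in $W$ over those blocks only. Given $\sigma$ and the past, each $\beta_j\sigma_{c,j,v_{j-1},a_j,v_j}$ has mean $\varepsilon$. The partial products form a martingale, so $\mathbb E_cW(Z)=1$.

When $c_t=0$, let $Z$ be the uniform script that the environment demands, drawn in advance. Let $N$ be its number of light blocks. The $\beta_j$ are independent of lightness, so $\mathbb E_0W(Z)=\mathbb E(1+i\tau\varepsilon)^{-N}$.

Group $c$ has at most $T/(2M-2)$ earlier trials in expectation. In each block, the expected fraction of the $nK$ triples that are not light is therefore at most $1/2$. So $\mathbb EN\ge J/2$. Since $J\tau\varepsilon=\omega\gamma\le1$,
$$-\operatorname{Im}(1+i\tau\varepsilon)^{-N}=\frac{\sin(N\arctan\tau\varepsilon)}{(1+\tau^2\varepsilon^2)^{N/2}}\ge\frac{N\tau\varepsilon}3 .$$
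It follows that
$$|\mathbb E_cW(Z)-\mathbb E_0W(Z)|\ge\omega\gamma/6=12\gamma.\tag{4}$$

**The effect of a failure.** Let $\mathcal D$ consist of $Z$, the learner's coins and all its observations up to the end of trial $t$. The likelihood factorises, so the signs are independent given $\mathcal D$. A sign has conditional mean $\tanh(Y\operatorname{artanh}\varepsilon)$, where $Y$ is the sum of the values $\beta$ observed at its index.

The row of a light triple has been used at most $m$ times. Draw its symbols in advance. Given $\sigma$, each relevant $Y$ is then a partial sum of at most $m$ i.i.d. variables in $\{-1,0,1\}$, with mean $\pm\varepsilon/n$ and second moment $1/n$.

There are at most $T^2$ such partial sums. By Bernstein's inequality, outside an event of probability $T^{-2}$ they all satisfy
$$|Y|\le\varepsilon\lambda+O(\sqrt{\lambda\ln T}+\ln T)\le C_1\sqrt{\lambda\ln T}.$$
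This fixes $C_1$. The relevant conditional means then have modulus at most $2\varepsilon|Y|\le1/\omega$.

The signs in $W$ are distinct. So, outside that event, every full or partial script $Z'$ determined by $\mathcal D$ has
$$|\mathbb E[W(Z')\mid\mathcal D]|\le(1+\tau^2/\omega^2)^{J/2}\le\sqrt e .$$
Failure is determined by $\mathcal D$, and $A_t$ decodes to $Z$ unless the trial fails. Hence, for $c'\in\{0,c\}$,
$$|\mathbb E_{c'}W(A_t)-\mathbb E_{c'}W(Z)|\le2\sqrt e\,F_{c'}+2e^{\omega^2/2}T^{-2}.\tag{5}$$

**Conclusion.** For $C_0$ large enough, $4e^{\omega^2/2}(\delta+T^{-2})\le\gamma$. Then (3), (4) and (5) give $F_c+F_0\ge11\gamma/(2\sqrt e)$.

Averaging over $c$, the learner fails on each trial with probability at least $11\gamma/(4\sqrt e)$. This exceeds $\sqrt5\gamma/2$ by more than $\gamma/2$. The average regret is therefore at least $TH\gamma/4=\Omega(H\sqrt{DT}/\ln T)$. Some fixed choice of $\sigma$ and of the groups attains this. ∎

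### D.2 Hardness (Theorem 5.2)

Take a 3-CNF formula with $M$ clauses and $H-1$ variables. Each clause is a group, and action $h$ assigns variable $h$. The state records whether the clause has been satisfied. The only loss is $1$ at step $H$ if it has not.

If the formula is satisfiable, playing a satisfying assignment has parity and zero loss. Draw the $c_t$ independently and uniformly. For a polynomial $T$, the learner's expected average loss is then at most $0.01$.

Under the reference law of Definition 3.1, $A_t$ is independent of $c_t$. So the average loss and the average fraction of clauses violated by $A_t$ have the same expectation. Under the true law, the second expectation is therefore at most $0.03$.

By Markov's inequality, with probability at least $0.7$ some $A_t$ satisfies $90\%$ of the clauses. It is NP-hard to distinguish satisfiable formulas from those in which at most $89\%$ of the clauses can be satisfied [6]. So NP = RP. ∎

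### D.3 Stepwise parity (Theorem 5.3)

Use non-negative variables $q(y)$ for cells and $\phi(x,s)$ for rows and states, and put $q(c)=1$ for each group. Impose the following constraints.

- $\sum_s\phi(x,s)=q(x)$ for each row $x$.
- $\sum_aq(c,h,s,a)=\sum_x\phi(x,s)$, where $x$ ranges over the rows that generate step $h$ in group $c$.
- $\phi(x,s)$ lies in $q(x)$ times the interval that $\mathcal P_t$ allows for $Q_x(s)$.
- $\sum_sq(c,h,s,a)$ does not depend on $c$.

Every $Q\in\mathcal P_t$ and $\pi\in\Pi(Q)$ give a solution. Conversely, a solution is realised by $Q_x=\phi(x,\cdot)/q(x)$ and the Markov policy proportional to $q$, with arbitrary permitted choices where the mass is zero. So $\mathcal U_t$ is the projection of this polytope, and minimising $\Psi$ over it yields both $q_t$ and $(Q,\pi)$. ∎

## E Proof of Theorem 6.1

**Algorithm.** We modify MIME to run in epochs, with no cuts, spoiling or certification, and with $\hat\ell_t=\bar\ell_t$. At the start of an epoch, move the contents of every bag to its list. The lists are then frozen for the epoch.

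On a live step, insert the real state into $B_x$ without removing anything, and call $\text{STEP}(b_x,Q_x)$ with $\rho$ reset to $1$. On a dead step, draw from $Q_x$. An epoch ends after a trial on which some row $x$ reaches $\max\{n_x,\lceil\sqrt T\rceil\}$ virtual visits within the epoch.

**Compliance.** Condition on the history before an epoch. View each row as a device that receives a target $p$ and returns a state.

Suppose first that the rest of the system sees a device's outputs but not its rejections. Assume that, given what has been seen, its bag is an i.i.d. sample. The inserted state is then a uniform element of the enlarged bag. Given that bag, the output has law $p$ and the rejection probability is $\mathrm{TV}(b_x,p)$. The output is therefore independent of the bag, and the assumption persists. Such a device can be replaced by one that simply samples from $p$.

Within the epoch, rejections at step $H$ affect nothing, so we can replace the devices of step $H$. Live and dead trials now behave identically at step $H$, so rejections at step $H-1$ affect nothing either. Continue downwards. Each replacement preserves the joint law of the virtual trajectories, the pairs $(Q,\pi)$ and the variables of all earlier steps.

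The pairs $(Q,\pi)$ and the end of the epoch do not depend on the current bags or rejections. So each virtual trajectory has exactly the law of $\pi$ in $Q$, given the history before the epoch and the virtual history within it. Averaging as in Theorem 4.1 gives $0$-compliance.

**Regret.** The lists are again prefixes of i.i.d. sequences. Inequality (2) bounds the virtual regret by $O(H\sqrt{MSKTL})$. It remains to bound the number $Z$ of dead trials. The replacement argument shows that
$$\mathbb EZ=\mathbb E\sum_{\text{live steps}}\mathrm{TV}(b_x,Q_x).$$

Let $E$ be the number of epochs, and consider the row that ends an epoch. If at least half of its visits were live, its list becomes non-empty and grows by a factor of at least $3/2$. Otherwise the epoch contained at least $\sqrt T/2$ dead trials. Hence $E\le O(DL)+2Z/\sqrt T$.

By (1) and a union bound, the following holds outside an event of probability $2/T$. At the $k$-th live step at row $x$ in any epoch,
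$$\mathrm{TV}(b_x,Q_x)\le\sqrt{2SL/k}+\min\{1,2\sqrt{SL/n_x}\}.$$

There are at most $HT$ live steps. By Cauchy-Schwarz, the first terms sum to $O(\sqrt{DLHTE})$. For the second terms, epochs with $n_x<\lceil\sqrt T\rceil$ contribute $O(\sqrt T)$ per row. In every other epoch the list at most doubles, so these epochs contribute $O(\sqrt{DLHT})$ in total.

By Jensen's inequality,
$$\mathbb EZ\le O\!\left(\sqrt{DLHT\left(DL+\mathbb EZ/\sqrt T\right)}+D\sqrt T\right).$$
So $\mathbb EZ=O(DLH\sqrt T)$. Each dead trial costs at most $H$, which gives the theorem. ∎
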